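\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fatQ}{\mathbf{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\el}{\mathfrak{e}}

\begin{document}
\title{Stationary laws of volatility models in a Markovian environment:\\ Selfdecomposability and an inverse problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
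\maketitle

\begin{abstract}
The stationary laws of the Barndorff-Nielsen--Shephard (BNS) volatility are the selfdecomposable laws on the half-line. We study what replaces this class in Behme's Markov-switching BNS and COGARCH models. For a finite set $S$ we characterize the invariant laws on $\RR\times S$ of Markov-switching Ornstein-Uhlenbeck processes with constant mean reversion by a decomposability property. They are exactly the joint limits of a normed infinitesimal sum and the current state over arbitrary inhomogeneous Markov chains on $S$. This extends the theorems of L\'evy and Wolfe. For the switching BNS model with general shocks we give a necessary and sufficient condition for $N\geq2$ laws on $(0,\infty)$, with tails of positive decrease, to be the laws of the squared volatility given the regimes. Among smooth positive marginal densities that behave regularly at $0$ and $\infty$, two regimes attain all but those with both a superpolynomially thin left tail and a right tail lighter than Poisson. Lastly, every stationary law of a switching COGARCH model with only upward shocks is a stationary law of a switching BNS model, with drifts, on the same state space.
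\end{abstract}

\section{Introduction}

One reason for the popularity of the stochastic volatility model of Barndorff-Nielsen and Shephard \cite{BNS} is that its marginal distribution can be chosen in advance. The squared volatility in this BNS model is the stationary solution of
\begin{equation}\label{eq-BNS}
\dd V_t=-\lambda V_t\dd t+\dd L_{\lambda t},\quad t\geq0,
\end{equation}
for a subordinator $L$. A law on $\RR_+$ occurs in this way if and only if it is selfdecomposable, meaning that for every $c\in(0,1)$
\begin{equation}\label{eq-SD}
V\overset{d}{=}cV+R_c\quad\text{with $R_c$ independent of $V$.}
\end{equation}
This is part of a classical equivalence. The selfdecomposable laws on $\RR$ are the stationary laws of L\'evy-driven Ornstein-Uhlenbeck processes, by Wolfe \cite{Wolfe}, Jurek and Vervaat \cite{JV} and Sato and Yamazato \cite{SY}. By L\'evy's solution of Khintchine's problem they are also the limits of normed sums of independent infinitesimal summands, see \cite[Section 15]{Sato}. The COGARCH model of Kl\"uppelberg et al.\ \cite{KLM04} adds no further laws, since its stationary squared volatility is selfdecomposable too \cite{KLM06}.

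Behme \cite{Behme} has placed both models in an environment given by a finite Markov chain $J$. In her MSBNS and MSCOGARCH models the parameters depend on $J$, and every regime switch comes with a shock
\begin{equation}\label{eq-shock}
V\mapsto e^{-Z_1}(V+Z_2).
\end{equation}
She remarks in \cite[Section 4]{Behme} that selfdecomposability should then be lost and that a much larger class of stationary laws becomes available, but leaves this class undescribed. Related work leads from a given model to its stationary law: see \cite{BS} for existence, \cite{LM} for limit laws without shocks, and \cite{AB} for Pareto tails in each regime. The opposite direction has been studied without switching in \cite{BL,BLM}. We know of no description of the attainable laws under switching.

In this article we first extend the classical equivalence to Markovian environments. Theorem \ref{thm-main} identifies the invariant laws of $(V,J)$ for Markov-switching Ornstein-Uhlenbeck processes with constant mean reversion, both through a conditional version of \eqref{eq-SD} and as the joint limits of normed infinitesimal sums and the current state over inhomogeneous finite Markov chains. No mixing condition is imposed. Under mixing conditions such sums have Gaussian \cite{Dobrushin} or selfdecomposable \cite{BJ} limits. For transition probabilities of order $1/n$, Beta, Dirichlet and related limits were found in \cite{DS,EV}, and Bouguet and Cloez \cite{BC} recognized them as invariant laws of a switching linear equation. Our theorem shows that every joint limit is of this kind. The classical proof does not carry over, because it uses that the law of $R_c$ in \eqref{eq-SD} is determined by that of $V$. With $N$ regimes there are $N$ equations for $N^2$ unknown measures, so decompositions for different $c$ need not fit together, and their switching rates may explode as $c\uparrow1$.

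In Section \ref{S-BNS} we treat the MSBNS model. For $N\geq 2$ laws on $(0,\infty)$ with tails of positive decrease, Theorem \ref{thm-inverse} gives a necessary and sufficient condition to be the laws of $V$ given the regimes. The condition does not involve the chain, and it couples the regimes only through their tails. Theorem \ref{thm-smooth} makes it explicit for smooth densities that behave regularly at $0$ and $\infty$. For instance, two regimes produce exactly any Weibull law and any finite mixture of lognormal laws, while no number of regimes produces the density proportional to $\exp(-1/x-x^2)$. The model with $Z_1=0$, drifts being allowed, is characterized in Theorem \ref{thm-additive}. Section \ref{S-COGARCH} shows that the latter class contains the stationary laws of all MSCOGARCH models with only upward shocks. It also solves the inverse problem of the MSCOGARCH model for a class of smooth densities with polynomial tails, when the driving process has all moments. Section \ref{S-end} lists what remains open.

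\section{Preliminaries}

\subsection{Markov additive processes}

Let $S=\{1,\ldots,N\}$ and let $J$ be a Markov chain on $S$ with intensity matrix $\fatQ=(q_{ij})$. Put $q_j=-q_{jj}$ and $\PP_j=\PP(\,\cdot\,|J_0=j)$. A \emph{Markov additive process (MAP)} $(X,J)$ starts at $X_0=0$, moves as a L\'evy process $X^{(j)}$ while $J=j$, and makes an independent jump with law $F^{ij}$ when $J$ passes from $i$ to $j$, see \cite[Chapter XI]{Asmussen}. For real-valued $X$ write $\EE[e^{\ii uX^{(j)}_t}]=e^{t\psi_j(u)}$. Then $\EE_i[e^{\ii uX_t};J_t=j]=(e^{t\Psi(u)})_{ij}$ with the \emph{matrix exponent}
\[
\Psi_{jj}(u)=\psi_j(u)-q_j,\qquad \Psi_{ij}(u)=q_{ij}\int e^{\ii uy}F^{ij}(\mathrm dy),\quad i\neq j .
\]

\subsection{Markov-switching volatility models}

In both models of \cite{Behme} the chain $J$ is irreducible with stationary distribution $\pi$, and the squared volatility is
\begin{equation}\label{eq-V}
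V_t=e^{-\xi_t}\Big(V_0+\int_{(0,t]}e^{\xi_{s-}}\dd\eta_s\Big),\quad t\geq0,
\end{equation}
for a bivariate MAP $((\xi,\eta),J)$ that is conditionally independent of $V_0\geq 0$ given $J_0$. A jump $(Z_1,Z_2)\sim F^{ij}$ acts on $V$ as in \eqref{eq-shock}.

In the \emph{MSBNS model} the $F^{ij}$ are laws on $\RR_+^2$, and
\[
\xi^{(j)}_t=\lambda(j)t,\qquad\eta^{(j)}_t=L^{(j)}_{\lambda(j)t},
\]
with $\lambda(j)>0$ and driftless subordinators $L^{(j)}$, whose L\'evy measures $\nu_j$ may be zero. If the $L^{(j)}$ may have drifts, we speak of an MSBNS model \emph{with drifts}.

In the \emph{MSCOGARCH model} the $F^{ij}$ are laws on $\RR\times\RR_+$, and
\[
\xi^{(j)}_t=-t\log\delta(j)-\sum_{0<s\leq t}\log\Big(1+\frac{\lambda(j)}{\delta(j)}(\Delta L_s)^2\Big),\qquad \eta^{(j)}_t=\beta(j)t,
\]
with $\beta(j)>0$, $\lambda(j)\geq0$, $0<\delta(j)<1$ and a L\'evy process $L$ with L\'evy measure $\nu_L\neq0$.

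We call $\mu_1,\ldots,\mu_N$ the \emph{regime laws} of a model if $\sum_j\pi_j\mu_j\otimes\delta_j$ is invariant for $(V,J)$. In this case $\sum_j\pi_j\mu_j$ is its \emph{marginal law}.

\subsection{Notations}

For a measure $\mu$ we write $\bar\mu(x)=\mu((x,\infty))$, and $\hat\mu$ is its Fourier transform. Densities of laws on $\RR_+$ are set to zero on $(-\infty,0]$ and may take the value $\infty$. We abbreviate lower semicontinuous as lsc. A law $\mu$ has a \emph{tail of positive decrease} if $\bar\mu(Kx)\leq\bar\mu(x)/2$ for some $K$ and all large $x$. This covers bounded supports, regularly varying tails of negative index, and all densities with $\limsup_{x\to\infty}xf'(x)/f(x)<-1$. Laws $\mu_1,\ldots,\mu_N$ have \emph{comparable tails} if, for some $K\geq1$,
\[
\bar\mu_i(Kx)\leq K\bar\mu_j(x)\quad\text{for all }i,j\in S,\ x\geq K.
\]

\subsection{Two balance equations}

Let $P^j_t$ be the transition kernel of $V$ while $J$ stays in $j$, and let $\Gamma^{ij}(x,\cdot)$ be the law of $e^{-Z_1}(x+Z_2)$ under $F^{ij}$.

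\begin{lemma}\label{lem-entrance}
Let $N\geq2$. In any of the above models, $\mu_1,\ldots,\mu_N$ are regime laws if and only if for all $j\in S$
\begin{equation}\label{eq-entrance}
\mu_j=\int_0^\infty q_je^{-q_jt}\rho_jP^j_t\dd t,\qquad\text{where }\rho_j=\sum_{i\neq j}\frac{\pi_iq_{ij}}{\pi_jq_j}\,\mu_i\Gamma^{ij}.
\end{equation}
Regime laws have comparable tails.
\end{lemma}
\begin{proof}
Decomposing at the last switch, the measures $m_j(t)=\PP(V_t\in\cdot\,,J_t=j)$ satisfy
\[
m_j(t)=e^{-q_jt}m_j(0)P^j_t+\sum_{i\neq j}q_{ij}\int_0^te^{-q_js}m_i(t-s)\Gamma^{ij}P^j_s\dd s .
\]
By Gronwall's inequality in total variation, this system has only one bounded solution for given initial values. If $m_j(t)=\pi_j\mu_j$ is a solution, then $t\to\infty$ gives \eqref{eq-entrance}. Conversely, splitting the integral in \eqref{eq-entrance} at $t$ shows that it is a solution.

A shock followed by the evolution in regime $j$ takes $x$ to at least $Ax$, for a random $A>0$ not depending on $x$. If $q_{ij}>0$, then \eqref{eq-entrance} therefore gives $\bar\mu_i(Kx)\leq K\bar\mu_j(x)$ for some $K$ and all $x>0$. Irreducibility extends this to all pairs.
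\end{proof}

For a subordinator $L$ with drift $d$ and L\'evy measure $\nu$ let
\begin{equation}\label{eq-X}
X_t=e^{-t}\Big(X_0+\int_{(0,t]}e^s\dd L_s\Big).
\end{equation}
We denote by $\rho U_\alpha$ the law of $X_T$ when $X_0\sim\rho$, the time $T$ is exponential with rate $\alpha>0$, and $X_0,L,T$ are independent. In the MSBNS model \eqref{eq-entrance} reads $\mu_j=\rho_jU_{q_j/\lambda(j)}$ with $L=L^{(j)}$. The next identity is a level crossing equation of the kind used in storage theory.

\begin{lemma}\label{lem-cross}
Laws $\mu,\rho$ on $\RR_+$ satisfy $\mu=\rho U_\alpha$ if and only if
\begin{equation}\label{eq-cross}
(x-d)\,\mu(\mathrm dx)=\big(\bar\nu*\mu(x)+\alpha(\bar\rho(x)-\bar\mu(x))\big)\dd x\quad\text{on }\RR_+,
\end{equation}
where $\bar\nu*\mu(x)=\int_{[0,x)}\bar\nu(x-y)\mu(\mathrm dy)$.
\end{lemma}
\begin{proof}
Let $\phi(u)=du+u\int_0^\infty e^{-ux}\bar\nu(x)\dd x$ be the Laplace exponent of $L$. For the Laplace transforms $\tilde\mu,\tilde\rho$, equation \eqref{eq-cross} says that $-u\tilde\mu'=(\alpha+\phi)\tilde\mu-\alpha\tilde\rho$. The only bounded solution of this equation on $(0,\infty)$ is
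\[
\int_0^\infty\alpha e^{-\alpha t}\tilde\rho(ue^{-t})\exp\Big(-\int_0^t\phi(ue^{-s})\dd s\Big)\dd t,
\]
which is the Laplace transform of $\rho U_\alpha$.
\end{proof}

\section{Selfdecomposability in a Markovian environment}\label{S-SD}

\subsection*{Definition of Markov selfdecomposable laws}

\begin{definition}
Let $m$ be a law on $\RR\times S$ and $c\in(0,1)$. A \emph{$c$-decomposition} of $m$ is a random vector $(V,J,R,J')$ such that $(V,J)$ and $(cV+R,J')$ both have law $m$, and $(R,J')$ is conditionally independent of $V$ given $J$. We call $m$ \emph{Markov selfdecomposable} if it has a $c$-decomposition for every $c\in(0,1)$. We add \emph{on $\RR_+$} if these can be chosen with $V,R\geq0$, and \emph{irreducibly} if they can be chosen so that, in addition,
\begin{equation}\label{eq-irr}
\liminf_{c\uparrow1}\frac{\PP(J\in A,\,J'\notin A)}{1-c}>0\quad\text{for all }\emptyset\neq A\subsetneq S.
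\end{equation}
\end{definition}

For $|S|=1$ this is \eqref{eq-SD}. The property is stable under limits in the following sense.

\begin{lemma}\label{lem-closed}
Let $(R_n,J_n')$ be conditionally independent of $V_n$ given $J_n$, and let $c_n\to c\in(0,1)$. If $(V_n,J_n)$ and $(c_nV_n+R_n,J_n')$ both converge in law to $m$, then a subsequence of $(V_n,J_n,R_n,J_n')$ converges in law to a $c$-decomposition of $m$.
\end{lemma}
\begin{proof}
The sequence is tight. Conditional independence means that
\[
\PP(J=i)\,\EE[f(V)g(R,J');J=i]=\EE[f(V);J=i]\,\EE[g(R,J');J=i]
\]
for all $i$ and all bounded continuous $f,g$, and this passes to the limit.
\end{proof}

\subsection*{Stationary laws and limits of sums}

A sequence $(X_n,M_n)_{n\geq1}$ in $\RR\times S$ is \emph{chain-dependent} if the conditional law of $(X_{n+1},M_{n+1})$ given the past depends only on $n$ and $M_n$. An example is $X_n=g_n(M_n)$ for any inhomogeneous Markov chain $(M_n)$ and any functions $g_n$. The sequence is \emph{infinitesimal} for constants $b_n>0$ if $\max_{k\leq n}\PP(|X_k|>\varepsilon b_n)\to0$ for all $\varepsilon>0$.

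\begin{theorem}\label{thm-main}
For a law $m$ on $\RR\times S$ the following are equivalent.
\begin{enumerate}
\item[(i)] There is a real-valued MAP $(\eta,J)$, with $J$ on $S$ not necessarily irreducible, such that $m$ is invariant for $(V,J)$, where $\mathrm dV_t=-V_t\dd t+\dd\eta_t$.
\item[(ii)] $m$ is Markov selfdecomposable.
\item[(iii)] There are $a_n\in\RR$, $b_n>0$ and a chain-dependent sequence, infinitesimal for $(b_n)$, such that $\big((X_1+\dots+X_n-a_n)/b_n,\,M_n\big)$ converges in law to $m$.
\end{enumerate}
For $m$ on $\RR_+\times S$ the equivalence also holds with $\eta$ non-decreasing in (i), ``on $\RR_+$'' in (ii), and $X_n\geq0$, $a_n=0$ in (iii). In both versions $J$ can be chosen irreducible if and only if (ii) holds irreducibly.
\end{theorem}

\begin{proof}
We call the second version the positive case.

(i)$\Rightarrow$(ii), (iii). Let $(V,J)$ be stationary. Then $(V_0,J_0,V_t-e^{-t}V_0,J_t)$ is an $e^{-t}$-decomposition, and \eqref{eq-irr} holds if $J$ is irreducible. As in the classical case, put $X_1=V_0$, $X_n=nV_{\log n}-(n-1)V_{\log(n-1)}$ and $M_n=J_{\log n}$. Since $X_n$ is the integral of $e^s$ against $\eta$ over $(\log(n-1),\log n]$, the sequence is chain-dependent. With $a_n=0$ and $b_n=n$ the pair in (iii) has law $m$. Stationarity and stochastic continuity give $X_n/n\to0$ in probability, which implies infinitesimality.

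(iii)$\Rightarrow$(ii). If the first marginal of $m$ is $\delta_a$, take $R=(1-c)a$ and $J'=J$. Otherwise not all $X_k$ vanish, so infinitesimality forces $b_n\to\infty$. Also $X_n/b_n\to0$ in probability, so $b_{n+1}/b_n\to1$ by the convergence of types theorem. Let $k=k(n)$ be the largest $k\leq n$ with $b_k\leq cb_n$. Then $k\to\infty$ and $b_k/b_n\to c$. The normed sums $Y_n$ satisfy $Y_n=(b_k/b_n)Y_k+R_n$, where $R_n$ is a function of $X_{k+1},\ldots,X_n$. Lemma \ref{lem-closed} applies to $(Y_k,M_k,R_n,M_n)$.

(ii)$\Rightarrow$(i). States without mass can be deleted. So let $m_j=m(\cdot\times\{j\})=\pi_j\mu_j$ with $\pi_j>0$ and probability laws $\mu_j$, and let $\hat m$ be the row vector $(\hat m_j)$.

\emph{Step 1: an equation for the exponent.} It suffices to find a matrix exponent with
\begin{equation}\label{eq-ode}
u\,\hat m'(u)=\hat m(u)\Psi(u),\quad u\neq0.
\end{equation}
Indeed, approximation by Riemann sums shows that
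\[
\EE_i\Big[\exp\Big(\ii u\int_{(0,t]}e^{s-t}\dd\eta_s\Big);J_t=j\Big]=Y_{ij}(t),
\]
where $Y'(s)=Y(s)\Psi(ue^{s-t})$ and $Y(0)=I$. By \eqref{eq-ode} the vector $s\mapsto\hat m(ue^{s-t})$ solves the same linear equation. Hence $\hat m(u)=\hat m(ue^{-t})Y(t)$, which is invariance.

\emph{Step 2: merging states.} Call $i,j$ equivalent if $\mu_j$ is a translate of $\mu_i$, or, in the positive case, if $\mu_i=\mu_j$. For each class $C$ write $\mu_j=\mu_C*\delta_{s_j}$, $j\in C$, with $s_j=0$ in the positive case. Put $\pi_C=\sum_{j\in C}\pi_j$ and $m_C=\pi_C\mu_C$. If $(V,J,R,J')$ is a $c$-decomposition of $m$, then
\[
(V-s_J,\ [J],\ R+cs_J-s_{J'},\ [J'])
\]
is one of the merged law $(m_C)$, because the law of $V-s_J$ given $(J,R,J')$ depends only on the class $[J]$. Property \eqref{eq-irr} is inherited.

Suppose that $\Phi$ solves \eqref{eq-ode} for the merged law. For $i\in C$, $j\in D$ and $i\neq j$ put
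\[
\Psi_{ij}(u)=\frac{\pi_j}{\pi_D}e^{\ii u(s_j-s_i)}\cdot\begin{cases}\Phi_{CD}(u),&C\neq D,\\1,&C=D,\end{cases}
\qquad
\Psi_{jj}(u)=\Phi_{DD}(u)+\ii us_j-1+\frac{\pi_j}{\pi_D}.
\]
This is a matrix exponent, and it inherits irreducibility and monotonicity from $\Phi$. Since $\hat m_j=(\pi_j/\pi_D)e^{\ii us_j}\hat m_D$, we get
\[
(\hat m\Psi)_j=\ii us_j\hat m_j+\frac{\pi_j}{\pi_D}e^{\ii us_j}\sum_C\hat m_C\Phi_{CD}=u\hat m_j'.
\]
We may therefore assume that no two states are equivalent.

\emph{Step 3: a limiting generator.} Let $c_n=e^{-1/n}$ and $\kappa_n^{ij}=\PP(R\in\cdot\,,J'=j\,|J=i)$ for a $c_n$-decomposition. For Schwartz functions $g=(g_j)_{j\in S}$ put
\[
\cA_ng(x,i)=\sum_j\int\big(g_j(x+y)-g_i(x)\big)\kappa^{ij}_n(\mathrm dy).
\]
The decomposition gives
\begin{equation}\label{eq-pre}
\sum_i\int\big(\cA_ng(c_nx,i)+g_i(c_nx)-g_i(x)\big)m_i(\mathrm dx)=0.
\end{equation}
We use canonical measures as in the proof of the L\'evy-Khintchine formula, but normalize them by their own size. Fix a continuous, compactly supported $\chi$ with $\chi(y)=y$ on $[-1,1]$. Put $\tau_n^{ij}=\kappa_n^{ij}$ for $i\neq j$, and
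\[
\tau_n^{ii}(\mathrm dy)=(1\wedge y^2)\kappa_n^{ii}(\mathrm dy),\qquad\gamma_n^i=\int\chi\dd\kappa_n^{ii},\qquad r_n=\frac1n+\sum_{i,j}\tau_n^{ij}(\RR)+\sum_i|\gamma_n^i|.
\]
Along a subsequence, $\tau_n^{ij}/r_n\to\tau^{ij}$ weakly on $\bar\RR=[-\infty,\infty]$, $\gamma_n^i/r_n\to\gamma^i$ and $1/(nr_n)\to\theta$, where
\begin{equation}\label{eq-norm}
\theta+\sum_{i,j}\tau^{ij}(\bar\RR)+\sum_i|\gamma^i|=1.
\end{equation}
Then $\cA_ng/r_n$ converges to
\begin{align*}
\cA g(x,i)={}&\gamma^ig_i'(x)+\int_{\bar\RR}\frac{g_i(x+y)-g_i(x)-\chi(y)g_i'(x)}{1\wedge y^2}\,\tau^{ii}(\mathrm dy)\\
&+\sum_{j\neq i}\int_{\bar\RR}\big(g_j(x+y)-g_i(x)\big)\tau^{ij}(\mathrm dy),
\end{align*}
the integrands being extended continuously to $y=0,\pm\infty$. The functions $\cA_ng/r_n$ and their derivatives in $x$ are uniformly bounded. Dividing \eqref{eq-pre} by $r_n$ we thus obtain
\begin{equation}\label{eq-weak}
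\sum_i\int\big(\cA g(x,i)-\theta xg_i'(x)\big)m_i(\mathrm dx)=0.
\end{equation}
Take $g_j(x)=g_0(x/\ell)$ for all $j$, with $g_0\in C_c^\infty$ equal to one near $0$, and let $\ell\to\infty$. Bounded convergence yields $\sum_{i,j}\pi_i\tau^{ij}(\{\pm\infty\})=0$. So $\cA$ is the generator of a MAP, whose exponent we call $\Psi$. In the positive case this MAP is non-decreasing: the $\tau^{ij}$ live on $\RR_+$, and $\psi_i(u)=\lim r_n^{-1}\int(e^{\ii uy}-1)\kappa^{ii}_n(\mathrm dy)$ is a limit of exponents of subordinators.

Inserting Fourier transforms of $C_c^\infty$ functions in \eqref{eq-weak} gives
\begin{equation}\label{eq-theta}
\theta u\,\hat m'(u)=\hat m(u)\Psi(u)
\end{equation}
in the sense of distributions. The right-hand side is continuous. If $\theta>0$, then $\Psi/\theta$ therefore solves \eqref{eq-ode}. Its switching rates are $\lim n\kappa_n^{ij}(\RR)$, so it is irreducible under \eqref{eq-irr}.

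\emph{Step 4: $\theta=0$ is impossible.} If $\theta=0$, then \eqref{eq-theta} reads
\begin{equation}\label{eq-null}
\hat m_j(u)\,(q_j-\psi_j(u))=\sum_{i\neq j}\hat m_i(u)\,q_{ij}\hat F^{ij}(u),\quad u\in\RR.
\end{equation}
Taking moduli and summing over $j$,
\[
\sum_j|\hat m_j|\,|q_j-\psi_j|\leq\sum_{i\neq j}|\hat m_i|\,q_{ij}|\hat F^{ij}|\leq\sum_i|\hat m_i|\,q_i.
\]
As $\operatorname{Re}\psi_j\leq0$, we have $|q_j-\psi_j|\geq q_j$, with equality only if $\psi_j=0$. Near $u=0$ no $\hat m_j$ vanishes, so there $\psi_j=0$, and $|\hat F^{ij}|=1$ whenever $q_{ij}>0$. It follows that $\psi_j\equiv0$ and $F^{ij}=\delta_{s_{ij}}$ for some constants $s_{ij}$. Now \eqref{eq-null} and its special case $\pi\fatQ=0$ give
\[
\sum_{i\neq j}\pi_iq_{ij}\big|\hat\mu_j-e^{\ii us_{ij}}\hat\mu_i\big|^2
=2\sum_j\pi_jq_j|\hat\mu_j|^2-2\operatorname{Re}\sum_j\overline{\hat\mu_j}\sum_{i\neq j}\pi_iq_{ij}e^{\ii us_{ij}}\hat\mu_i=0.
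\]
Hence $\mu_j=\mu_i*\delta_{s_{ij}}$ whenever $q_{ij}>0$. In the positive case $s_{ij}\geq0$ is the difference of the smallest medians of $\mu_j$ and $\mu_i$. Then $\pi\fatQ=0$ implies $\sum_{i\neq j}\pi_iq_{ij}s_{ij}=0$, and so $s_{ij}=0$. In either case $q_{ij}>0$ would make $i$ and $j$ equivalent. Thus $\fatQ=0$ and $\Psi\equiv0$. By uniqueness in the L\'evy-Khintchine formula all $\tau^{ij}$ and $\gamma^i$ vanish, contradicting \eqref{eq-norm}.
\end{proof}

Let $\cL_N$ be the set of first marginals of laws that are Markov selfdecomposable on $\RR_+$ with $|S|=N$.

\begin{corollary}
Each $\cL_N$ is weakly closed, $\cL_1\subsetneq\cL_2\subsetneq\cdots$, and the union is weakly dense in the laws on $\RR_+$.
\end{corollary}
\begin{proof}
Closedness follows from tightness and Lemma \ref{lem-closed}, and the inclusions by adding a state without mass. Taking $J'=J$ shows that $\cL_N$ contains all laws carried by $N$ points, which gives density. For strictness we show that a law in $\cL_N$ has at most $N$ atoms. Represent it as in Theorem \ref{thm-main}(i). The states with positive mass split into closed irreducible classes. Each $\mu_j$ has the form $\rho U_\alpha$, by Lemma \ref{lem-entrance} or, for an absorbing state, with $\rho=\mu_j$. By \eqref{eq-cross} it has at most one atom.
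\end{proof}

\subsection*{The role of joint convergence}

In the positive case, convergence of the sums alone does not suffice in Theorem \ref{thm-main}, even if the number of states may be increased.

\begin{proposition}\label{prop-counter}
There is a chain-dependent sequence with three states and $X_n\geq0$, infinitesimal for $b_n=n$, such that the law of $(X_1+\dots+X_n)/n$ does not depend on $n$ and belongs to no $\cL_N$.
\end{proposition}
\begin{proof}
For small $\varepsilon>0$, $\theta\in\RR$ and $u\geq0$ put $w=1/(1+u)$, $a=\varepsilon\cos\theta$, $b=a^2/(1-a)$, $z=\varepsilon\cos(\theta+\log w)$ and
\[
\varphi_\theta(u)=\frac{w}{1+2u}(1-a)(1+z+bw).
\]
Then $\varphi_\theta(0)=1$. With primes denoting derivatives in $\theta$, the function $\phi_\theta=-(\partial_\theta+u\partial_u)\log\varphi_\theta$ equals
\[
\phi_\theta(u)=2+\frac{a'}{1-a}-w-\frac1{1+2u}-w\,\frac{b'-b(1-w)-\varepsilon\sin(\theta+\log w)}{1+z+bw}.
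\]
A geometric series expands the last quotient as $\sum_{k\in\mathbb Z,\,l\geq0}c_{kl}w^{l+\ii k}$ with $\sum|c_{kl}|5^{|k|+l}=O(\varepsilon)$, uniformly in $\theta$. Now $w^{1+l+\ii k}$ is the Laplace transform of $x^{l+\ii k}e^{-x}/\Gamma(1+l+\ii k)$. The modulus of this function is at most $5^{|k|+l}e^{-x/2}$, since $|\Gamma(1+l+\ii k)|\geq l!\,e^{-\pi|k|/2}$. As $\phi_\theta(0)=0$, for small $\varepsilon$ we get
\[
\phi_\theta(u)=\int_0^\infty(1-e^{-ux})k_\theta(x)\dd x,\qquad k_\theta(x)=e^{-x}+\big(\tfrac12+O(\varepsilon)\big)e^{-x/2}>0.
\]
Let $M_n=\theta$ be constant in $n$ and uniform on $\{0,2\pi/3,4\pi/3\}$. Given $\theta$, let the $X_n\geq0$ be independent with Laplace transforms $\exp(-\int_{\log(n-1)}^{\log n}\phi_{\theta+s}(e^su)\dd s)$. Their means are bounded, so they are infinitesimal. The conditional Laplace transform of $(X_1+\dots+X_n)/n$ is $\varphi_{\theta+\log n}$. Averaging over $\theta$ gives, for every $n$,
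\[
\varphi(u)=\frac{w}{1+2u}\Big(1-\frac{\varepsilon^2}{2}\cos(\log w)+\frac{\varepsilon^2}2w\Big).
\]

Suppose that this law lies in $\cL_N$, and take $(V,J)$ stationary as in Theorem \ref{thm-main}(i) with $\eta$ non-decreasing. Then
\[
\varphi(e^tu)=\sum_i\EE[e^{-uV_0};J_0=i]\;\EE_i\Big[\exp\Big(-u\int_{(0,t]}e^s\dd\eta_s\Big)\Big].
\]
Multiply by $2u^2$ and let $u=e^{2\pi n}\to\infty$ along a suitable subsequence. For some $v_i\geq0$ we obtain
\[
e^{-2t}\Big(1-\frac{\varepsilon^2}2\cos t\Big)=\sum_iv_i\PP_i(\eta_t=0),\quad t>0.
\]
Only states in which $\eta^{(i)}$ is compound Poisson or zero contribute. So the right-hand side is $ve^{t\mathbf T}\mathbf 1$ for the subintensity matrix $\mathbf T$ of a killed chain, which we restrict to the states accessible from the support of $v$. Then $e^{t\mathbf T}\mathbf 1=O(e^{-2t})$, so all eigenvalues of $\mathbf T$ have real part at most $-2$, and $-2+\ii$ is one of them. For large $r$ the matrix $\mathbf T+rI$ is non-negative, and its spectral radius is an eigenvalue. This gives the contradiction $|r-2+\ii|\leq r-2$.
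\end{proof}

\section{The stationary laws of the MSBNS model}\label{S-BNS}

\subsection*{Prescribing the regime laws}

With the multiplicative part of the shocks \eqref{eq-shock}, the inverse problem separates into $N$ problems for a single regime.

\begin{definition}
For the L\'evy measure $\nu$ of a driftless subordinator, $\cB_\nu$ is the set of laws $\rho U_\alpha$, where $\alpha>0$ and $\rho$ is a law on $(0,\infty)$ with an lsc density. We put $\cB=\bigcup_\nu\cB_\nu$.
\end{definition}

Thus $\cB$ consists of the laws of a classical BNS volatility that is started from an lsc density and stopped at an exponential time. We will use repeatedly that, by Fatou's lemma, a mixture of images of an lsc density under maps $x\mapsto ax+b$, $a>0$, has an lsc density.

\begin{theorem}\label{thm-inverse}
Let $N\geq2$, let $\fatQ$ be irreducible, and let $\mu_1,\ldots,\mu_N$ be laws on $(0,\infty)$ with tails of positive decrease. They are the regime laws of an MSBNS model with intensity matrix $\fatQ$ and L\'evy measures $\nu_1,\ldots,\nu_N$ if and only if
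\begin{enumerate}
\item[(a)] $\mu_j\in\cB_{\nu_j}$ for all $j\in S$, and
\item[(b)] the tails of $\mu_1,\ldots,\mu_N$ are comparable.
\end{enumerate}
The conditions are necessary also without positive decrease.
\end{theorem}

A shock cannot erase the current volatility, since $e^{-Z_1}>0$. The following lemma shows that it can nevertheless produce a prescribed law exactly.

\begin{lemma}\label{lem-mix}
Let $V$ have law $\mu$ on $\RR_+$ and let $h$ be an lsc probability density on $(0,\infty)$. Assume that $\mu$ has bounded support, or that for some $K$
\begin{equation}\label{eq-dom}
h>0\text{ on }(0,\infty)\quad\text{and}\quad\bar\mu(Kx)\leq Kxh(x)\text{ for }x\geq K.
\end{equation}
Then there is a random vector $(Z_1,Z_2)$ in $\RR_+^2$, independent of $V$, such that $e^{-Z_1}(V+Z_2)$ has density $h$.
\end{lemma}
\begin{proof}
For a finite measure $\Pi$ on $(0,1]\times\RR_+$ let $\Pi\mu$ be the image of $\Pi\otimes\mu$ under $(a,b,v)\mapsto av+b$. We need $\Pi$ with $\Pi\mu=h\dd x$; then $\Pi$ is a probability and we take $(Z_1,Z_2)=(-\log a,b/a)$. We claim that there is $\Pi_1$ such that $\Pi_1\mu$ has a continuous density $k$ with
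\[
k\leq\tfrac34h,\qquad \int k\geq\tfrac14\int h .
\]
The proof will not use $\int h=1$. The function $h-k\geq h/4$ is again lsc and inherits \eqref{eq-dom}. So the claim can be iterated, the remaining mass tends to zero, and $\Pi=\sum_n\Pi_n$ is as required.

Choose a continuous $g$ with compact support in the open set $\{h>0\}$ such that $0\leq g\leq h/2$ and $\int g\geq\frac14\int h$. Let $A$ be independent of $V$ with $-\log A$ uniform on $[\ell,2\ell]$, and let $\Pi_1$ be the product of the law of $A$ and $g(b)\dd b$. Then $k(x)=\EE[g(x-AV)]$ is continuous, $\int k=\int g$, and $k\to g$ uniformly as $\ell\to\infty$. An lsc function attains its minimum on compact sets. Hence $k\leq\frac34h$ on any given compact subset of $\{h>0\}$ once $\ell$ is large.

If $\mu$ has bounded support, then $k$ vanishes outside a fixed such set for large $\ell$, and the claim follows. Otherwise let $g$ be supported in $[b_0,b_1]\subset(0,\infty)$. On $(0,\infty)$ the law of $AV$ has a density bounded by $\bar\mu(e^\ell y)/(\ell y)$. For $x\geq x_0=\max(2b_1,K)$ and $e^\ell\geq2K$ this gives
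\[
k(x)\leq\frac{2\bar\mu(e^\ell x/2)}{\ell x}\int g\leq\frac{2K}{\ell}\,h(x)\int g .
\]
Since $k=0$ below $b_0$ and $[b_0,x_0]$ is compact, the claim follows for large $\ell$.
\end{proof}

\begin{lemma}\label{lem-lower}
Let $\mu\in\cB_\nu$ have unbounded support and a tail of positive decrease. Then $\mu=\rho U_\alpha$, for the same $\nu$, with an lsc density $h$ of $\rho$ that is positive on $(0,\infty)$ and satisfies $xh(x)\geq c\bar\mu(x)$ for some $c>0$ and all large $x$.
\end{lemma}
\begin{proof}
Let $\mu=\rho_0U_{\alpha_0}$ as in the definition of $\cB_\nu$. Then $\mu$ has an lsc density $f$. By \eqref{eq-cross} also $\mu=\rho U_\alpha$ with $\alpha=2\alpha_0$ and $\rho=(\rho_0+\mu)/2$. It suffices to find an lsc version of $f$ with the two stated properties.

Start \eqref{eq-X} from $\mu$ and let $I_t=\inf_{s\leq t}X_s$. Since $X_{t+s}\geq e^{-s}X_t$, the function $-\log I_t$ is Lipschitz with derivative at most $\mathbf 1_{\{X_t=I_t\}}$ almost everywhere. For Borel sets $B$ therefore
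\[
\int_0^t\mathbf 1_B(X_s)\dd s\geq\int_{I_t}^{X_0}\mathbf 1_B(x)\frac{\mathrm dx}x .
\]
As $\mu\geq\frac12\mu U_\alpha$, we get $xf(x)\geq\frac\alpha2e^{-\alpha t}\PP(I_t<x<X_0)$ for almost all $x$. Take $t=\log(2K)$ and use $X_t\leq e^{-t}X_0+L_t$. For every integer $K\geq2$ this yields, with $c_K>0$,
\[
xf(x)\geq c_K\,\PP(L_{\log(2K)}<x/2)\,\mu((x,Kx])\quad\text{for almost all }x>0.
\]
The right-hand sides are lsc in $x$. Increasing $f$ on a null set, we may thus assume that these bounds hold everywhere while $f$ stays lsc. The probability on the right is positive because $L$ has no drift, and it tends to one as $x\to\infty$. Unbounded support now gives $f>0$, and positive decrease gives $xf(x)\geq c\bar\mu(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-inverse}]
Let the $\mu_j$ be regime laws. Lemma \ref{lem-entrance} gives (b) and $\mu_j=\rho_jU_{\alpha_j}$ with $\alpha_j=q_j/\lambda(j)$. By \eqref{eq-cross} all $\mu_j$ are absolutely continuous, and hence so are all $\rho_j$. Thus $\bar\rho_j-\bar\mu_j$ is continuous. The convolution of $\bar\nu_j$ with a density is an increasing limit of continuous functions. So \eqref{eq-cross} provides an lsc density for every $\mu_j$. By \eqref{eq-entrance} every $\rho_j$ then has one too, which proves (a).

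Conversely, assume (a) and (b) and write $\mu_j=\rho_jU_{\alpha_j}$ with lsc densities $h_j$. By (b) the supports are either all bounded or all unbounded. In the second case choose $h_j$ by Lemma \ref{lem-lower}; then (b) implies \eqref{eq-dom} for every pair $(\mu_i,h_j)$. In both cases Lemma \ref{lem-mix} yields laws $F^{ij}$ on $\RR_+^2$ with $\mu_i\Gamma^{ij}=\rho_j$ for all $i\neq j$. With $\lambda(j)=q_j/\alpha_j$, equation \eqref{eq-entrance} holds.
\end{proof}

\subsection*{Explicit criteria}

We begin with compound Poisson subordinators.

\begin{proposition}\label{prop-finite}
A law on $(0,\infty)$ belongs to $\cB_\nu$ for some finite $\nu$ if and only if it has a density $f$ that is locally absolutely continuous on $(0,\infty)$, with an upper semicontinuous version $f':(0,\infty)\to[-\infty,\infty)$ of the derivative satisfying $xf'(x)\leq pf(x)$ for some constant $p$. One can then take $\nu=0$.
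\end{proposition}
\begin{proof}
Let $\nu$ be finite and $h$ the lsc density of $\rho$. By \eqref{eq-cross} there is a locally absolutely continuous density with
\[
xf'(x)=(\nu(\RR_+)+\alpha-1)f(x)-\int f(x-y)\nu(\mathrm dy)-\alpha h(x).
\]
The two subtracted terms are non-negative and lsc, which proves necessity. Conversely, for $\alpha>|p|+1$ the function $h=f-(xf)'/\alpha$ is non-negative and lsc. Integrating it shows that $xf(x)$ has limits at $0$ and $\infty$, and these vanish because $f$ is integrable. So $h$ is a probability density, and \eqref{eq-cross} holds with $d=0$ and $\nu=0$.
\end{proof}

If $\nu\neq0$, then every $\mu\in\cB_\nu$ satisfies
\begin{equation}\label{eq-poisson}
-\log\bar\mu(x)=O(x\log x),\quad x\to\infty.
\end{equation}
To see this, fix $a>0$ with $\bar\nu(a)>0$. On the event $\{1\leq T\leq2\}$, the variable $X_T$ is at least $ae^{-2}$ times the number of jumps of $L$ larger than $a$ up to time one, and this number is Poisson distributed.

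\begin{remark}
By \eqref{eq-poisson}, bounded support forces all $\nu_j$ to vanish. For laws on $(0,\infty)$ with bounded support, Theorem \ref{thm-inverse} and Proposition \ref{prop-finite} therefore settle the problem with no further assumption. For example, the Beta$(a,b)$ law is the marginal law of an MSBNS model if and only if $b>1$, since otherwise its density is discontinuous at $1$.
\end{remark}

Call a density $f$ \emph{regular} if it is positive and $C^1$ on $(0,\infty)$, and if, with $\el_f(x)=xf'(x)/f(x)$,
\begin{itemize}
\item the limit $\el_f(0+)\in(-\infty,\infty]$ exists and $\limsup_{x\to\infty}\el_f(x)<-1$,
\item the function $-f'/f$ is bounded or non-decreasing near $\infty$.
\end{itemize}
The bound on the $\limsup$ implies positive decrease, and also $\bar\mu(x)\leq Cxf(x)$ for large $x$.

\begin{theorem}\label{thm-smooth}
For a law $\mu$ with a regular density $f$ the following are equivalent.
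\begin{enumerate}
\item[(i)] $\mu$ is the marginal law of some MSBNS model.
\item[(ii)] For every $N\geq2$ and every irreducible $\fatQ$, it is the marginal law of an MSBNS model with intensity matrix $\fatQ$.
\item[(iii)] $\mu\in\cB$.
\item[(iv)] $\el_f(0+)<\infty$, or $-\log f(x)=O(x\log x)$ as $x\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm-inverse} with all $\mu_j=\mu$ gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial.

Assume (i). A single regime can be duplicated, so we may take $N\geq2$, and $\mu$ is a mixture of laws $\mu_j\in\cB_{\nu_j}$. If all $\nu_j$ vanish, Proposition \ref{prop-finite} shows that $\el_f$ is bounded above. Otherwise $\mu$ satisfies \eqref{eq-poisson}, and $\bar\mu(x)\leq Cxf(x)$ gives the second alternative in (iv).

Assume (iv). If $\el_f(0+)<\infty$, Proposition \ref{prop-finite} gives (iii). So let $\el_f(0+)=\infty$ and $-\log f(x)=O(x\log x)$. Then $r=-f'/f$ satisfies $0<r(x)\leq K\log x$ for some $K\geq1$ and large $x$. This is clear for bounded $r$, and otherwise follows from $xr(x)\leq\log f(x)-\log f(2x)$.

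Choose $x_1\leq1$ with $f'>0$ on $(0,x_1]$. For $k\geq0$, uniform continuity provides $y_k\in(0,1/(2K)]$ with
\[
f(x)-f(x-y_k)\geq\tfrac12y_kf'(x)\quad\text{for }2^{-k-1}x_1\leq x\leq2^{-k}x_1 .
\]
Put
\[
\nu=\sum_{k\geq0}\frac{2^{1-k}}{y_k}\,\delta_{y_k},\qquad Df(x)=\int\big(f(x)-f(x-y)\big)\nu(\mathrm dy).
\]
Since $\int y\,\nu(\mathrm dy)=4$, this is the L\'evy measure of a subordinator, and $Df$ is continuous on $(0,\infty)$. We check that $(xf'-Df)/f$ is bounded above. On $(0,x_1]$ all terms of $Df$ are non-negative, and on the $k$-th interval the $k$-th term is at least $2^{-k}f'(x)\geq xf'(x)$. For large $x$ and bounded $r$ we have $-Df\leq Cf$ and $f'<0$. For large $x$ and non-decreasing $r$,
\[
f(x-y_k)-f(x)\leq\big(e^{y_kr(x)}-1\big)f(x)\leq y_k\,r(x)\sqrt x\,f(x),
\]
so that $-Df(x)\leq4\sqrt x\,|f'(x)|\leq-xf'(x)$. The remaining range of $x$ is compact.

Consequently $h=f-((xf)'-Df)/\alpha$ is continuous and non-negative on $(0,\infty)$ for large $\alpha$. As $f$ has bounded variation on $\RR$, Fubini's theorem gives $\int_0^xDf=\bar\nu*\mu(x)$. Hence
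\[
\alpha\int_0^xh=\alpha\int_0^xf-xf(x)+\bar\nu*\mu(x).
\]
Letting $x\to\infty$ shows that $h$ is a probability density, and then the last display is \eqref{eq-cross} with $d=0$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Theorem \ref{thm-smooth} shows that all generalized inverse Gaussian, Weibull and half-normal laws, and all finite mixtures of gamma laws or of lognormal laws, are marginal laws with two regimes. So these laws need be neither infinitely divisible nor unimodal, in contrast to the case $|S|=1$. The regular density proportional to $\exp(-1/x-x^2)$ violates (iv).
\item By Theorem \ref{thm-inverse}, arbitrary gamma laws can be prescribed as regime laws, for any irreducible chain with $N\geq2$. Inverse gamma laws can be prescribed if and only if their shape parameters agree, and lognormal laws if and only if their logarithms have the same variance.
\end{enumerate}
\end{remark}

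\subsection*{The special case of additive shocks}

The case $Z_1=0$, in which the volatility can only jump upwards, is singled out in \cite[Section 4]{Behme}. It is covered by Section \ref{S-SD}, with no assumption on the tails. As for $|S|=1$, drifts have to be allowed.

\begin{theorem}\label{thm-additive}
Let $\pi$ be a strictly positive probability vector and $\mu_1,\ldots,\mu_N$ laws on $\RR_+$. Then $\sum_j\pi_j\mu_j\otimes\delta_j$ is invariant for some MSBNS model with drifts and with $Z_1=0$ if and only if $\sum_jw_j\mu_j\otimes\delta_j$ is irreducibly Markov selfdecomposable on $\RR_+$ for some strictly positive probability vector $w$. One can then take $\lambda(j)=w_j/\pi_j$.
\end{theorem}
\begin{proof}
Multiply $\lambda(j)$ and the $j$-th row of $\fatQ$ by constants $a_j>0$. The stationary distribution of the chain becomes proportional to $(\pi_j/a_j)$, and \eqref{eq-entrance} is unchanged. So the regime laws stay the same, as they trivially do for $N=1$. Choosing $a_j=1/\lambda(j)$ reduces the claim to $\lambda\equiv1$, which is the irreducible positive case of Theorem \ref{thm-main}.
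\end{proof}

\section{The stationary laws of the MSCOGARCH model}\label{S-COGARCH}

\subsection*{Upward shocks}

For $|S|=1$, selfdecomposability follows by splitting the exponential functional at a first passage time of $\xi$, see \cite{KLM06,BLMa}. We use the same splitting. It produces a decomposition with the wrong weights, which Theorem \ref{thm-additive} can absorb.

\begin{theorem}\label{thm-inclusion}
Consider an MSCOGARCH model in which $Z_1\leq0$ under all $F^{ij}$. Every invariant law of $(V,J)$ on $\RR_+\times S$ is invariant for an MSBNS model with drifts and with $Z_1=0$, on the same set $S$ and with a possibly different intensity matrix.
\end{theorem}
\begin{proof}
Extend the stationary process and the increments of $(\xi,\eta)$ to the real line. For $t\geq0$ put $V_t^*=V_{(-t)-}$, $J_t^*=J_{(-t)-}$ and $\xi^*_t=\xi_0-\xi_{(-t)-}$. Then
\[
V_0=e^{-\xi_t^*}V^*_t+R_t,\qquad R_t=\int_{[-t,0]}e^{-(\xi_0-\xi_{s-})}\dd\eta_s\geq\min_j\beta(j)\int_0^te^{-\xi^*_s}\dd s .
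\]
The reversed process $(\xi^*,J^*)$ is a MAP with an irreducible chain and the L\'evy components $\xi^{(j)}$, see \cite[Appendix A.2]{DDK}. It has no positive jumps, and $\sup_t\xi_t^*=\infty$ because $R_t\leq V_0$. So $T_x=\inf\{t:\xi_t^*>x\}$ is finite and $\xi^*_{T_x}=x$. Also $T_0=0$, as every $\xi^{(j)}$ has bounded variation and positive drift.

By the strong Markov property $(J^*_{T_x})_{x\geq0}$ is a Markov chain. It is irreducible. Indeed, $\xi^*_t\leq Ct$, and with positive probability $J^*$ reaches any given state before time $1/C$ and stays there until $T_1$. Let $w$ be its stationary distribution.

For fixed $t$, the conditional law of $V_t^*$ given $(\xi_s^*,R_s,J_s^*)_{s\leq t}$ is the regime law $\mu_{J_t^*}$, by the MAP property at time $-t$. Approximating $T_x$ from above by discrete stopping times and using right-continuity, the conditional law of $V^*_{T_x}$ given $(J_0,R_{T_x},J^*_{T_x})$ is $\mu_{J^*_{T_x}}$. Under $\sum_jw_j\PP(\,\cdot\,|J_0=j)$ the vector
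\[
(V^*_{T_x},\ J^*_{T_x},\ R_{T_x},\ J_0)
\]
is therefore an $e^{-x}$-decomposition of $\sum_jw_j\mu_j\otimes\delta_j$ with $R_{T_x}\geq0$. Irreducibility of $(J^*_{T_x})$ gives \eqref{eq-irr}, and Theorem \ref{thm-additive} applies.
\end{proof}

\subsection*{Prescribing the regime laws}

With general shocks, the method of Section \ref{S-BNS} applies to densities with polynomial tails, such as inverse gamma densities.

\begin{theorem}\label{thm-cogarch}
Let $N\geq2$, let $\fatQ$ be irreducible, and let $L$ be a L\'evy process with $\nu_L\neq0$ and all moments finite. Suppose that $\mu_1,\ldots,\mu_N$ have positive $C^1$ densities $f_j$ on $(0,\infty)$ that are non-decreasing near $0$ and satisfy $f_j(0+)=0$ and
\[
-\infty<\liminf_{x\to\infty}\el_{f_j}(x)\leq\limsup_{x\to\infty}\el_{f_j}(x)<-1 .
\]
They are the regime laws of an MSCOGARCH model driven by $L$, with intensity matrix $\fatQ$ and all $\lambda(j)>0$, if and only if their tails are comparable.
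\end{theorem}
\begin{proof}
Necessity is part of Lemma \ref{lem-entrance}. For sufficiency fix $j$, drop it from the notation, and choose $\beta=-\log\delta=\lambda/\delta=\varepsilon$. With $a_y=1+\varepsilon y^2$ put
\begin{align*}
\cG g(x)&=\varepsilon(1-x)g'(x)+\int\big(g(a_yx)-g(x)\big)\nu_L(\mathrm dy),\\
\cG^*f(x)&=\varepsilon\big((x-1)f(x)\big)'+\int\big(a_y^{-1}f(x/a_y)-f(x)\big)\nu_L(\mathrm dy).
\end{align*}
Let $\mathcal D$ be the set of $g\in C^1(\RR_+)$ with $g$, $g'$ and $xg'$ bounded. The functions $f'$ and $(xf)'$ are integrable, and $\|a^{-1}f(\cdot/a)-f\|_1\leq\|(xf)'\|_1\log a$ for $a\geq1$. So $\cG^*f$ is integrable, and it is continuous on $(0,\infty)$. As $f(0+)=0$, integration by parts gives $\int f\,\cG g=\int g\,\cG^*f$ for $g\in\mathcal D$. In particular $\int\cG^*f=0$.

By assumption $(x-1)f'/f$ is bounded above and $\el_f\geq-p$ for some $p\geq2$. Thus $f(x/a)\leq a^pf(x)$ for $a\geq1$, and for small $\varepsilon$
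\[
\cG^*f\leq\Big(C\varepsilon+\int(a_y^{p-1}-1)\nu_L(\mathrm dy)\Big)f\leq\frac q2f.
\]
Hence $h=f-\cG^*f/q\geq f/2$ is an lsc density of a law $\rho$, and $\mu(\cG g)=q\mu(g)-q\rho(g)$ on $\mathcal D$.

Within the regime, $V_t=A_tV_0+B_t$ with $A_t>0$, $B_t\geq0$ and $\EE[A_t]<\infty$, so $P_t$ maps $\mathcal D$ into itself. The change of variables formula gives $P_tg-g=\int_0^tP_s\cG g\dd s$ on $\mathcal D$, and differentiating $P_{t+s}g$ at $s=0$ yields $P_t\cG g=\cG P_tg$. Therefore
\[
\frac{\mathrm d}{\mathrm dt}\,e^{-qt}\mu(P_tg)=-qe^{-qt}\rho(P_tg),
\]
that is, $\mu_j=\int_0^\infty q_je^{-q_jt}\rho_jP^j_t\dd t$. Finally, $\bar\mu_j(x)\leq Cxh_j(x)$ for large $x$, so comparability implies \eqref{eq-dom} for all pairs $(\mu_i,h_j)$. Lemma \ref{lem-mix} provides shocks with $\mu_i\Gamma^{ij}=\rho_j$, and Lemma \ref{lem-entrance} finishes the proof.
\end{proof}

\section{Discussion and outlook}\label{S-end}

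The two components of the shocks play different roles. With additive shocks only, the stationary laws keep the structure of L\'evy's class: they are described by a decomposability property and, after reweighting the regimes, by a limit theorem for sums. With multiplicative shocks, and for the laws covered by Theorems \ref{thm-inverse} and \ref{thm-cogarch}, the chain and the regime laws can be chosen separately, provided that the tails are comparable.

Three questions are left open. First, the sufficiency part of Theorem \ref{thm-inverse} uses positive decrease, so it does not cover slowly varying tails. Second, Proposition \ref{prop-counter} shows that non-negative sums can have further limits when convergence jointly with the state is not required, and we have no description of these. Third, our constructions use shocks, and we have not characterized the stationary laws of the models without any jumps at regime switches.

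\end{document}
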